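# Estimating an Eigenvector by an Arbitrary Randomized Method: The Optimal $\mathcal L_p$ Error in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of a largest eigenvector of a symmetric $n\times n$ matrix from $k$ matrix–vector products. The largest eigenvalue is $1$, with multiplicity $r$, and the others lie in a known interval $[0,x]$, $x<1$. Del Corso showed that the $\mathcal L_p$ error of the power method with a random start has three regimes: $p<r$, $p=r$ and $p>r$.

We determine the smallest $\mathcal L_p$ error over all adaptive randomized algorithms up to a factor $1+O(n^{-1/60})$, uniformly in $p\in[1,\infty)$, provided that $k+1$, $r$ and $4/x$ are less than $n^{1/60}$. Chebyshev iteration from one random vector attains it to this accuracy. The three regimes thus belong to the problem itself, and we give their exact asymptotic constants. For fixed $r,p,x$ we also find the optimal rate of convergence in the whole range $\ln n\ll k\ll n$.

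**Key words.** eigenvectors, power method, Chebyshev iteration, randomized error, lower bounds.

## 1 Introduction

This paper concerns the error with which a largest eigenvector can be computed from matrix–vector products. The error is the sine of the angle between the computed vector and the dominant eigenspace, averaged in the $\mathcal L_p$ sense over the random choices of the method.

Let $r$ be the multiplicity of the largest eigenvalue and $x=\lambda_{r+1}/\lambda_1$. Del Corso [6] proved that, for a fixed matrix, the error of $k$ steps of the power method has order $x^k$ if $p<r$, order $k^{1/p}x^k$ if $p=r$, and order $x^{kr/p}$ if $p>r$. The loss for $p\ge r$ is caused by rare starting vectors that are almost orthogonal to the eigenspace. A method might hope to avoid it by using several starting vectors, or by recognizing a bad start and abandoning it.

We prove that in high dimension this is impossible, and that even the multiplicative constant of Chebyshev iteration cannot be improved. Normalize $\lambda_1=1$, let $T_k$ be the Chebyshev polynomial, and let $\chi_r,\chi_{n-r}$ be independent chi variables. If $k+1$, $r$ and $4/x$ are less than $n^{1/60}$, the optimal worst case error for matrices with remaining eigenvalues in $[0,x]$ is

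$$
\bigl(1+O(n^{-1/60})\bigr)\left\|\left(1+T_k(2/x-1)^2\,\frac{\chi_r^2}{\chi_{n-r}^2}\right)^{-1/2}\right\|_p
$$

for every $p\in[1,\infty)$. This follows from our main result, Theorem 4.3, which bounds the whole distribution of the error, including its exponentially small tail.

For fixed $r,p,x$ and large $n$, we deduce the constants in the three regimes. We also find the optimal number of products to within one, for accuracies down to $\exp(-n^{1/61})$. A second argument gives the optimal rate for $\ln n\ll k\ll n$. Finally, the upper and lower bounds of [6] for the power method differ by a factor that grows with $n$. The elementary Proposition 4.1 reduces this factor to $48$ for every matrix.

The closest earlier results are of two kinds. Del Corso and Manzini [7], continuing [6] and Kuczyński and Woźniakowski [10], bound the $\mathcal L_p$ error of polynomial methods with a random start, including the Lanczos method. For arbitrary algorithms, Simchowitz, El Alaoui and Recht [14] prove that order $\ln n/\sqrt{\mathrm{gap}}$ products are necessary. Related bounds are due to Braverman et al. [2] and Bakshi and Narayanan [1], and, for linear systems, to Dereziński, Epperly and Meyer [8] and Chen et al. [3]. These bounds determine the number of products up to a constant factor at best, and hence the error only up to a power. To our knowledge, neither the exponent $r/p$ nor the constant in the error was known for arbitrary algorithms.

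Several ingredients are borrowed. Lemma 3.1 is a variant of the simulation argument of Chewi et al. [4]. The conditional Wishart property in Lemma 3.2 comes from [2]. Likelihood ratios restricted to a good event are used in [14]. Spectra on Chebyshev nodes appear in [12, 1], and our multiplicities follow the extrapolation design of Hoel and Levine [9]. What we add is a small Wishart block that hides the quality of the start, an exact likelihood ratio for that block, and a volume argument that rules out any gain from several starts.

Section 2 fixes the model. Section 3 constructs the hard matrices. Section 4 proves the non asymptotic bounds, and Section 5 the asymptotic ones. Section 6 lists what remains open.

## 2 Definition of the Problem

Fix integers $1\le r<n$ and $k\ge1$, and $x\in(0,1)$. Let $\mathcal A$ be the class of real symmetric $n\times n$ matrices with

$$\lambda_1=\dots=\lambda_r=1,\qquad x\ge\lambda_{r+1}\ge\dots\ge\lambda_n\ge0 .$$

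An *algorithm* chooses $v_1,\dots,v_k$ in turn, receives $Av_j$ after choosing $v_j$, and returns a vector $u\ne0$. Each choice is a measurable function of the earlier answers and of a random seed. The algorithm may depend on $n,r,x,k,p$.

Let $\alpha$ be the acute angle between $u$ and the eigenspace of $\lambda_1$. For $1\le p<\infty$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and define

$$e_k^{\rm opt}(p)=\inf_{\text{algorithms}}\ \sup_{A\in\mathcal A}\ \|\sin\alpha\|_p .$$

Put

$$\phi=\frac{1+\sqrt{1-x}}{1-\sqrt{1-x}},\qquad T=T_k(2/x-1)=\frac{\phi^k+\phi^{-k}}2 .$$

Then $1<\phi<4/x$ and $\phi^k/2\le T\le\phi^k$. Let $\chi_\nu$ denote the length of a standard Gaussian vector in $\mathbb R^\nu$. With $\chi_r$ and $\chi_{n-r}$ independent, define

$$\cot\alpha^*=T\chi_r/\chi_{n-r},\qquad e_k^*(p)=\|\sin\alpha^*\|_p .$$

We also use the strictly increasing function $\Phi(\tau)=\|(1+\chi_r^2/\tau^2)^{-1/2}\|_p$. It satisfies

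$$\Phi(\tau)^p=\tau^p\,\mathbb E(\tau^2+\chi_r^2)^{-p/2}
=\frac{2^{1-r/2}\tau^r}{\Gamma(r/2)}\int_0^\infty\frac{y^{r-1}e^{-\tau^2y^2/2}}{(1+y^2)^{p/2}}\,dy. \tag{1}$$

Hence $\Phi(\tau)^p/\tau^q$ decreases for $q=\min(p,r)$, and

$$\min(1,y)^q\le \Phi(y\tau)^p/\Phi(\tau)^p\le\max(1,y)^q\qquad(y>0). \tag{2}$$

Let $\Psi(\delta)=\mathbb P(\chi_r\le\delta)$. Enclosing a ball in a cube, and rescaling the Gaussian integral, give respectively

$$\Psi(\delta)\le\delta^r,\qquad \Psi(\delta)\ge(\delta/\beta)^r\,\Psi(\beta)\quad\text{for }\delta\le\beta. \tag{3}$$

A *Gaussian matrix* has independent standard normal entries. Let $Y$ be a $\nu\times\mu$ Gaussian matrix with $\nu\ge\mu$. By [5, Theorem II.13], with probability at least $1-2e^{-t^2/2}$,

$$\text{all singular values of $Y$ are within $\sqrt\mu+t$ of $\sqrt\nu$.} \tag{4}$$

The matrix $S=Y^TY$ is called Wishart with $\nu$ degrees of freedom. Its density on $S\succ0$ is proportional to $(\det S)^{(\nu-\mu-1)/2}e^{-\operatorname{tr}S/2}$, see [11]. We write $\preceq$ for the semidefinite order. In Sections 3 and 4, all constants in $O(\cdot)$ are absolute.

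## 3 Worst Case Matrices

We first put algorithms in a normal form. Let $m=k+1$, let $D$ be the input matrix, and let $M=I-D$.

A *Gram algorithm* draws an $n\times m$ Gaussian matrix $\Omega$. Its $j$-th query $v_j$ is a linear combination of the columns of $\Omega$ and of $Mv_1,\dots,Mv_{j-1}$. Its output is such a combination with $j=k+1$. The coefficients depend only on an independent seed and on the Gram matrix of the vectors being combined. We require the coefficient vectors of $v_1,\dots,v_k$, padded with zeros, to be linearly independent.

**Lemma 3.1** *For every algorithm there is a Gram algorithm whose error on any $D\in\mathcal A$ has the same distribution as the error of the given algorithm on $Q^TDQ$, where $Q$ is a Haar orthogonal matrix.*

*Proof.* We simulate the given algorithm. We maintain a linear isometry $J$ from the span $\mathcal S$ of its queries and answers into $\mathbb R^n$.

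Suppose that it presents its $j$-th vector $v$, the output counting as number $k+1$. If $v\notin\mathcal S$, extend $J$ by sending the normalized component of $v$ orthogonal to $\mathcal S$ to the normalized component of the $j$-th column of $\Omega$ orthogonal to $J\mathcal S$. Enlarge $\mathcal S$ accordingly.

For a query, now compute $DJv$. If it is not in $J\mathcal S$, extend $J$ by sending a uniformly random unit vector of $\mathcal S^\perp$ to the normalized component of $DJv$ orthogonal to $J\mathcal S$. Answer $J^{-1}DJv$. For the output $v$, return $Jv$.

In a true run on $Q^TDQ$, reveal $Q$ only on $\mathcal S$. By induction, $Q$ is conditionally uniform among the orthogonal extensions of $Q|_{\mathcal S}$. Thus $Q$ sends a new direction to a uniform unit vector of $(Q\mathcal S)^\perp$, and $Q^T$ sends a new direction to a uniform unit vector of $\mathcal S^\perp$. These are the two rules above. So the transcript together with $J$ has the law of the true transcript together with $Q|_{\mathcal S}$, and the errors have the same law.

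The simulation uses only inner products. If a coefficient vector depends linearly on the earlier ones, its product is already known, and we spend that query on any independent coefficient vector. □

Choose an integer $d\le n-r$ and a number $t>0$ with $2m\le t^2\le d/100$. Put $N=\lceil\phi^2(\sqrt d+t)^2\rceil$, so that $N-k\ge\phi^2d$. Let $X$ be a $d\times N$ Gaussian matrix, let $B=XX^T$, and set

$$D=I-M,\qquad M=0_r\ \oplus\ \frac{B}{N(1+1/\phi)^2}\ \oplus\ M'. \tag{5}$$

Here $M'$ is a fixed diagonal matrix, possibly empty, with entries in $[1-x,1]$. If $X^T$ satisfies (4), the spectrum of the middle block lies in $[(\phi-1)^2/(\phi+1)^2,1]=[1-x,1]$, and so $D\in\mathcal A$.

Fix a Gram algorithm. Split $\Omega$ into blocks of rows $G,H,H'$ according to (5). The $r\times m$ matrix $G$ holds the dominant components of the starting vectors. Let $\mathbb P_G$ denote probability with $G$ fixed, so that $\mathbb P_0$ corresponds to $G=0$.

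Write $\bar v$ for the middle block of a vector $v$, and define

$$\mathcal V_j=\operatorname{span}(\bar v_1,\dots,\bar v_j),\qquad \mathcal W_j=\operatorname{range}H+B\mathcal V_j,\qquad \mathcal F_j=\mathcal W_j\cap\mathcal V_j^\perp .$$

Note that $\mathcal V_j\subset\mathcal W_{j-1}$. Let $\hat v_j$ be the normalized component of $\bar v_j$ orthogonal to $\mathcal V_{j-1}$. Starting from $B_0=B$, put

$$y_j=\frac{B_{j-1}\hat v_j}{(\hat v_j^TB_{j-1}\hat v_j)^{1/2}},\qquad B_j=B_{j-1}-y_jy_j^T .$$

By the *past* at step $j$ we mean the seed, $\Omega$, and $y_1,\dots,y_{j-1}$.

**Lemma 3.2** *Under every $\mathbb P_G$, almost surely $\dim\mathcal V_j=j$ and the columns of $Y_j=[H,y_1,\dots,y_j]$ form a basis of $\mathcal W_j$. Moreover,*

$$y_j=a_j\hat v_j+\xi_j+b_j\hat w_j, \tag{6}$$

*where, given the past, the following are independent: $a_j\sim\chi_{N-j+1}$; a standard Gaussian vector $\xi_j$ of $\mathcal F_{j-1}\cap\hat v_j^\perp$; $b_j\sim\chi_{d-m-j+1}$; and a uniform unit vector $\hat w_j$ of $\mathcal W_{j-1}^\perp$.*

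*Proof.* Assume inductively that, given the past, $B_{j-1}$ is distributed as $ZZ^T$, where $Z$ has $N-j+1$ independent standard Gaussian columns in $\mathcal V_{j-1}^\perp$. Multiply $Z$ on the right by an orthogonal matrix, depending only on $\hat v_j^TZ$, so that this row becomes $(a_j,0,\dots,0)$. The rows in directions orthogonal to $\hat v_j$ remain independent and Gaussian.

The first column is now $y_j$. It equals $a_j\hat v_j$ plus a standard Gaussian vector of $\mathcal V_j^\perp$, which gives (6). The other columns give the induction hypothesis for $B_j$. Since $B_j\bar v_j=0$,

$$B\bar v_j=\sum_{i\le j}\langle y_i,\bar v_j\rangle\, y_i,\qquad \langle y_j,\bar v_j\rangle>0. \tag{7}$$

Thus the next query is determined by the new past, and the columns of $Y_j$ span $\mathcal W_j$. They are independent because $b_j>0$. Independence of the coefficient vectors then gives $\bar v_{j+1}\notin\mathcal V_j$. □

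Define the linear map $\Lambda:\mathcal W_k\to\mathbb R^m$ by $\Lambda Hc=c$ and $\Lambda y_j=0$. With $\Pi$ denoting orthogonal projection, put

$$K_j=d\,\Lambda\Pi_{\mathcal W_j}\Lambda^T,\qquad R_j=d\,\Lambda\Pi_{\mathcal V_j}\Lambda^T,\qquad F_j=d\,\Lambda\Pi_{\mathcal F_j}\Lambda^T=K_j-R_j .$$

The output $u$ is $\Omega c$ plus a combination of the $Mv_j$, for some $c\in\mathbb R^m$. Its first block is $Gc$, and $\Lambda\bar u=c$. Let $\rho\ge\|\bar u\|$ be the norm of its last two blocks together. For any matrix $Z$ with $m$ columns,

$$\cot\alpha=\frac{\|Gc\|}{\rho},\qquad \frac{\|Zc\|^2}{\rho^2}\le\frac{\operatorname{tr}(ZK_kZ^T)}{d}. \tag{8}$$

Let $e_j=\sqrt d\,\Lambda\hat v_j$ and $f_j=\sqrt d\,\Lambda\hat w_j$. Then

$$K_j=K_{j-1}+f_jf_j^T,\qquad R_j=R_{j-1}+e_je_j^T,\qquad e_je_j^T\preceq F_{j-1}. \tag{9}$$

Applying $\Lambda$ to (6) gives

$$b_jf_j=-a_je_j-\sqrt d\,\Lambda\xi_j. \tag{10}$$

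An orthonormal basis of $\mathcal F_{j-1}$ containing $\hat v_j$ becomes one of $\mathcal F_j$ when $\hat v_j$ is replaced by $\hat w_j$. Since $\xi_j$ lies in the span of the other basis vectors, (10) yields

$$\det F_j=(a_j/b_j)^2\det F_{j-1}. \tag{11}$$

Let $\mathcal E$ be the event that $X^T$ and $H$ satisfy (4), and that $|a_j-\sqrt N|$, $|b_j-\sqrt d|$ and $\|\xi_j\|$ are at most $3t$ for all $j\le k$. By (4) and $t^2\ge2m$,

$$\mathbb P_G(\mathcal E^c)\le6me^{-t^2/2}\qquad\text{for every }G. \tag{12}$$

On $\mathcal E$ we have $|a_j/b_j-\phi|+\|\xi_j\|/b_j=O(\phi t/\sqrt d)$. Both $\hat v_j$ and $\xi_j$ lie in $\mathcal F_{j-1}$, so (10) gives

$$|z^T(f_j+\phi e_j)|\le O(\phi t/\sqrt d)\,(z^TF_{j-1}z)^{1/2}\qquad(z\in\mathbb R^m).$$

Also $F_0=K_0=d(H^TH)^{-1}$. Hence there is an absolute constant $C_0$ such that, with $\eta=C_0\phi^2t/\sqrt d$, on $\mathcal E$ we have

$$\|K_0-I\|\le\eta,\qquad -\eta F_{j-1}\preceq f_jf_j^T-\phi^2e_je_j^T\preceq\eta F_{j-1},\qquad \det F_j\le(1+\eta)^{2m}\phi^{2j}. \tag{13}$$

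**Lemma 3.3** *Suppose $m^2\eta\le1/10$. On $\mathcal E$, for $0\le j\le k$:*

*(a) $K_k\preceq4m\,\phi^{2(k-j)}K_j$;*

*(b) for $1\le\nu\le m$, the product of the $\nu$ largest eigenvalues of $K_j$ is at most $(4m)^\nu\phi^{2j}$;*

*(c) $K_j-\phi^2R_j\preceq I+m\eta K_j$.*

*Proof.* By (9) and (13), $(1-\eta)F_{j-1}\preceq F_j\preceq(\phi^2+\eta)F_{j-1}$. Therefore

$$K_j=F_j+\sum_{i=1}^je_ie_i^T\preceq\sum_{i=0}^jF_i\preceq2mF_j,\qquad F_k\preceq2\phi^{2(k-j)}F_j .$$

Since $F_j\preceq K_j$, this proves (a).

Every eigenvalue of $F_j$ is at least $(1-\eta)^m$. So the product of its $\nu$ largest eigenvalues is at most $(1-\eta)^{-m^2}\det F_j\le2\phi^{2j}$. Together with $K_j\preceq2mF_j$, this proves (b).

Finally,

$$K_j-\phi^2R_j=K_0+\sum_{i=1}^j(f_if_i^T-\phi^2e_ie_i^T)\preceq I+\eta K_0+\eta\sum_{i<j}F_i,$$

and $F_i\preceq K_i\preceq K_j$ for $i\le j$. This proves (c). □

We next compute what the algorithm can learn about $G$. Let

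$$S_j=Y_j^TY_j,\qquad \hat S_j=S_j+(G^TG\oplus0_j).$$

The *observation* $\mathcal O_j$ consists of the seed, $H'$ and $\hat S_j$. Let $U_j$ be the matrix whose columns $\gamma_1,\dots,\gamma_j$ are the coordinates of $\bar v_1,\dots,\bar v_j$ in the basis $Y_j$.

By induction, $\mathcal O_j$ determines $U_j$ and $\gamma_{j+1}$ through a rule that does not involve $G$. Indeed, by (7), the first two blocks contribute to the Gram matrix of $\Omega,Mv_1,\dots,Mv_j$ a function of $\hat S_j$ and $U_j$. The third block contributes a function of $H'$ and of the coefficients already chosen.

The matrices $K_j$ and $R_j$ are the leading $m\times m$ blocks of

$$d\,S_j^{-1}\qquad\text{and}\qquad d\,U_j(U_j^TS_jU_j)^{-1}U_j^T .$$

Define $\hat K_j\succeq\hat R_j$ by the same formulas with $\hat S_j$ in place of $S_j$. They are functions of $\mathcal O_j$, and they equal $K_j,R_j$ under $\mathbb P_0$. Taking Schur complements gives $\hat K_j^{-1}=K_j^{-1}+G^TG/d$. Consequently,

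$$\operatorname{tr}(G\hat K_jG^T)\le d/2\quad\Longrightarrow\quad K_j\preceq2\hat K_j. \tag{14}$$

**Lemma 3.4** *The law of $\mathcal O_j$ under $\mathbb P_G$ has a density $\ell_G$ with respect to its law under $\mathbb P_0$. Where $\|G\hat K_jG^T\|<d$,*

$$\ell_G=e^{\|G\|_F^2/2}\,\det\Bigl(I-\frac{G\hat K_jG^T}{d}\Bigr)^{\frac{d-m-j-1}{2}}\det\Bigl(I-\frac{G\hat R_jG^T}{d}\Bigr)^{-\frac{N-j}{2}} .$$

*Proof.* Fix the seed and $H'$. Put

$$\Delta_j=\det(U_j^TS_jU_j),\qquad\Delta_0=1,\qquad \Theta_j=(\det S_j)^{(d-m-j-1)/2}\,\Delta_j^{-(N-j)/2}.$$

Below, $\propto$ omits factors that depend on the observation but not on $G$. The Wishart density shows that $\hat S_0$ has density $\propto e^{\|G\|_F^2/2}\Theta_0$ on $S_0\succ0$.

The new entries of $\hat S_j$ are $w=Y_{j-1}^Ty_j$ and $s=\|y_j\|^2$. The vector $w$ lies in the $m$-dimensional space $\ker U_{j-1}^T$, which depends only on $\mathcal O_{j-1}$. Let $z=a_j\hat v_j+\xi_j\in\mathcal F_{j-1}$, so that $s=\|z\|^2+b_j^2$. By Lemma 3.2, the conditional density of $(z,s)$ is a constant times

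$$a_j^{N-j}\,b_j^{d-m-j-1}\,e^{-s/2}.$$

Moreover,

$$a_j=\gamma_j^Tw\,(\Delta_{j-1}/\Delta_j)^{1/2},\qquad b_j^2=\frac{\det S_j}{\det S_{j-1}},\qquad \|z\|^2=w^TS_{j-1}^{-1}w .$$

The Jacobian $dz/dw$ is the square root of the determinant of $S_{j-1}^{-1}$ compressed to $\ker U_{j-1}^T$. By Jacobi's identity for complementary minors, it is $\propto(\Delta_{j-1}/\det S_{j-1})^{1/2}$. So the conditional density of $(w,s)$, on the set where $\gamma_j^Tw>0$ and $S_j\succ0$, is

$$\propto\Bigl(\frac{\Delta_{j-1}}{\Delta_j}\Bigr)^{\frac{N-j}2}\Bigl(\frac{\det S_j}{\det S_{j-1}}\Bigr)^{\frac{d-m-j-1}2}\Bigl(\frac{\Delta_{j-1}}{\det S_{j-1}}\Bigr)^{\frac12}=\frac{\Theta_j}{\Theta_{j-1}} .$$

For fixed $G$, this depends on the past only through $\mathcal O_{j-1}$.

The product telescopes, so $\hat S_j$ has density $\propto e^{\|G\|_F^2/2}\Theta_j$ on $S_j\succ0$. This last condition is equivalent to $\hat S_j\succ0$ together with $\|G\hat K_jG^T\|<d$. Divide by the density for $G=0$, and apply $\det(S-Z^TZ)=\det S\,\det(I-ZS^{-1}Z^T)$ to both determinants in $\Theta_j$. □

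## 4 Non Asymptotic Behavior

### 4.1 Upper Bounds

We begin with the power method, whose error is described by $\Phi$ for every spectrum. Since the angle is invariant under scaling, a uniform start on the sphere may be replaced by a Gaussian vector $g$.

**Proposition 4.1** *Let $A$ be positive definite, with largest eigenvalue of multiplicity $r<n$. Let $x_i=\lambda_i/\lambda_1$, $q=\min(p,r)$, and*

$$\sigma^2=q\,x_{r+1}^{2k}+\sum_{i>r}x_i^{2k}.$$

*For every $k$ and $1\le p<\infty$, the output $A^kg$ satisfies $\Phi(\sigma)/24\le\|\sin\alpha\|_p\le2\Phi(\sigma)$.*

*Proof.* In the eigenvector basis let $Y^2=\sigma^{-2}\sum_{i>r}x_i^{2k}g_i^2$. Then $\|\sin\alpha\|_p^p=\mathbb E\,\Phi(\sigma Y)^p$. Since $\max(1,y)\le e^{y^2/4}$,

$$\mathbb E\max(1,Y)^q\le\prod_{i>r}\Bigl(1-\frac{qx_i^{2k}}{2\sigma^2}\Bigr)^{-1/2}\le e^{q/2}.$$

If $\mathbb EY^2\ge1/2$, the Paley–Zygmund inequality gives $\mathbb P(Y\ge1/2)\ge1/12$. Otherwise $qx_{r+1}^{2k}\ge\sigma^2/2$, and $\mathbb P(Y\ge1/2)\ge\mathbb P(\chi_1^2\ge q/2)\ge12^{-q}$. In both cases $\mathbb E\min(1,Y)^q\ge24^{-q}$. Now use (2) and $q\le p$. □

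The upper bound on $e_k^{\rm opt}$ is the classical Chebyshev estimate, see [13].

**Proposition 4.2** *For every $A\in\mathcal A$, the angle of the output $T_k(2A/x-I)g$ is stochastically at most $\alpha^*$. In particular, $e_k^{\rm opt}(p)\le e_k^*(p)$.*

*Proof.* The output costs $k$ products. The first $r$ coordinates of $g$ in the eigenvector basis are multiplied by $T$, and the others by numbers in $[-1,1]$. □

### 4.2 Lower Bounds

**Theorem 4.3** *There is an absolute constant $C$ with the following property. Suppose that $k+1$, $r$ and $4/x$ are less than $n^{1/60}$, and that $\varepsilon=Cn^{-1/60}<1$. Then there is a random matrix with values in $\mathcal A$ on which every algorithm using $k$ products satisfies*

$$\mathbb P\bigl(\sin\alpha\ge(1-\varepsilon)z\bigr)\ \ge\ (1-\varepsilon)\,\mathbb P(\sin\alpha^*\ge z)\qquad\text{for all }z\in(0,1). \tag{15}$$

*Consequently, for every $1\le p<\infty$,*

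$$(1-\varepsilon)^2\,e_k^*(p)\ \le\ e_k^{\rm opt}(p)\ \le\ e_k^*(p). \tag{16}$$

*Proof.* Let $L=n^{1/60}$, so that $m,r,\phi<L$. By the choice of $C$ we may assume that $L$ is large. In Section 3 take

$$d=\lfloor L^{58}\rfloor,\qquad t=L^2 .$$

Then $n/d\le2L^2$ and $\eta=O(L^{-25})$, so Lemma 3.3 applies.

*Step 1: the third block.* Let $\zeta_i=\frac x2(1+\cos\frac{i\pi}k)$ for $0\le i\le k$, and let $l_i$ be the Lagrange polynomials of these nodes. The sign of $l_i(1)$ is $(-1)^i=T_k(2\zeta_i/x-1)$. Hence the numbers $\pi_i=|l_i(1)|/T$ sum to one. Every vector polynomial $P$ of degree at most $k$ therefore satisfies

$$\|P(1)\|^2\le T^2\sum_i\pi_i\|P(\zeta_i)\|^2. \tag{17}$$

Let $n_0=n-r-(m+1)d\ge(1-2/L)n$. Choose integers $n_i\ge d+\lfloor\pi_in_0\rfloor$ with sum $n-r-d$. Let $I-M'$ have the eigenvalue $\zeta_i$ with multiplicity $n_i$, and let $H_i$ be the corresponding $n_i\times m$ block of $H'$.

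The random matrix of the theorem is $Q^TDQ$ conditioned on $D\in\mathcal A$. Add to $\mathcal E$ the requirement that every $H_i$ satisfy (4). Then (12) holds with $8$ in place of $6$. Since $\mathcal E$ implies $D\in\mathcal A$, Lemma 3.1 shows that it is enough to bound from below the probabilities of events contained in $\mathcal E$, for a Gram algorithm run on the unconditioned $D$.

The output has the form $\sum_{\nu=0}^kD^\nu\Omega c_\nu$. Put $P(\zeta)=\sum_\nu\zeta^\nu c_\nu$. Then $P(1)=c$, and the block of the output belonging to $\zeta_i$ is $H_iP(\zeta_i)$. On $\mathcal E$,

$$\|H_iP(\zeta_i)\|^2\ge(1-2t/\sqrt d)^2\,\pi_in_0\,\|P(\zeta_i)\|^2,$$

however $P$ depends on the data. So (17) gives

$$\|c\|/\rho\le(1+O(1/L))\,T/\sqrt n\qquad\text{on }\mathcal E. \tag{18}$$

*Step 2: the main estimate.* We shall prove that, for every $\delta\ge4L^{10}/T$,

$$\mathbb P\Bigl(\mathcal E\ \text{ and }\ \cot\alpha\le(1+O(1/L))\frac{\delta T}{\sqrt n}\Bigr)\ge(1-O(1/L))\,\Psi(\delta). \tag{19}$$

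Let $\beta=L^{3/2}$. Markov's inequality gives $\Psi(\beta)\ge1-L^{-2}$, so $\Psi(\beta)^m\ge1-1/L$. By (3), $\Psi(\delta)\ge\frac12T^{-r}\ge\frac12L^{-L^2}$. Therefore

$$\mathbb P(\mathcal E^c)\le8me^{-t^2/2}\le\Psi(\delta)/L. \tag{20}$$

If $\delta\ge\beta$, then $\|G\|_F\le\delta$ with probability at least $1-rm/\beta^2\ge1-1/L$. In this case (19) follows from (8) and (18).

Assume from now on that $\delta<\beta$. Let $j$ be the least integer for which $s:=\delta\phi^j\ge4L^{10}$. Then $1\le j\le k$ and $s\le4L^{11}$. We examine the algorithm at this deterministic time $j$.

*Step 3: a set of bad starts.* Call $\mathcal O_j$ *regular* if $\hat K_j,\hat R_j$ satisfy (b) and (c) of Lemma 3.3. Under $\mathbb P_0$ this has probability at least $1-1/L$.

For a regular observation, let $\kappa_1\ge\dots\ge\kappa_m>0$ be the eigenvalues of $\hat K_j$, with orthonormal eigenvectors $z_i$ chosen measurably. Put $\delta_i=s/(L^3\sqrt{\kappa_i})$, and let $\nu$ be the number of indices with $\delta_i<\beta$. If $\nu\le1$, redefine $\delta_1=\delta$. Let

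$$\mathcal G(\mathcal O_j)=\{G:\ \|Gz_i\|\le\delta_i\ \text{ for }1\le i\le m\}.$$

The Gaussian measure of this set is $\prod_i\Psi(\delta_i)$, and we claim that

$$\prod_i\Psi(\delta_i)\ge(1-1/L)\,\Psi(\delta). \tag{21}$$

For $\nu\le1$ the product is at least $\Psi(\delta)\Psi(\beta)^{m-1}$, which suffices. For $\nu\ge2$, property (b) and $s\ge4L^{10}$ give

$$\prod_{i\le\nu}\frac{\delta_i}\beta\ \ge\ \Bigl(\frac{s}{2L^5}\Bigr)^{\nu}\phi^{-j}\ \ge\ \frac{s^2}{4L^{10}}\,\phi^{-j}\ \ge\ \delta .$$

By (3), the product in (21) is then at least $\Psi(\beta)^m\delta^r\ge(1-1/L)\Psi(\delta)$.

*Step 4: a bad start forces a large error.* Suppose that $\mathcal O_j$ is regular and $G\in\mathcal G(\mathcal O_j)$. Write $G=G'+G''$, where $G'=Gz_1z_1^T$ if $\nu\le1$ and $G'=0$ otherwise. Then

$$\|G'\|\le\delta,\qquad \operatorname{tr}(G''\hat K_jG''^T)\le s^2/L^5 .$$

Since $\kappa_1\delta^2\le4Ls^2$, we also have

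$$h:=\operatorname{tr}(G\hat K_jG^T)\le5Ls^2=O(L^{23}). \tag{22}$$

On $\mathcal E$, Lemma 3.3(a) and (14) give $K_k\preceq8L\phi^{2(k-j)}\hat K_j$. By (8),

$$\frac{\|G''c\|^2}{\rho^2}\le\frac{8\phi^{2(k-j)}s^2}{dL^4}=\frac{8\phi^{2k}\delta^2}{dL^4}\le\frac{64}{L^2}\cdot\frac{\delta^2T^2}{n}.$$

Bounding $\|G'c\|\le\delta\|c\|$ by (18), we obtain $\cot\alpha\le(1+O(1/L))\,\delta T/\sqrt n$.

*Step 5: the probability of a bad start.* Use $-y-y^2\le\ln(1-y)\le-y$ for $0\le y\le1/2$, together with $N-j\ge\phi^2d$. For a regular observation and $G\in\mathcal G(\mathcal O_j)$, Lemma 3.4, property (c) and (22) give

$$2\ln\ell_G\ \ge\ \operatorname{tr}\bigl(G(I-\hat K_j+\phi^2\hat R_j)G^T\bigr)-\frac{h^2}d\ \ge\ -m\eta h-\frac{h^2}{d}\ \ge\ -O(1/L).$$

Let $\mu$ be the Gaussian law of $G$. By Fubini's theorem and (21),

$$\mathbb P\bigl(\mathcal O_j\text{ regular},\ G\in\mathcal G(\mathcal O_j)\bigr)=\mathbb E_0\Bigl[\mathbf 1_{\rm regular}\int_{\mathcal G(\mathcal O_j)}\ell_G\,\mu(dG)\Bigr]\ge(1-O(1/L))\,\Psi(\delta).$$

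Together with Step 4 and (20), this proves (19).

*Step 6: comparison with $\alpha^*$.* Write $z=(1+y^2)^{-1/2}$ with $y>0$, and take

$$\delta=(1+1/L)\max(y,1/L)\,\sqrt n/T .$$

Then $\delta T\ge L^{29}$, so (19) applies. By (4) and (20),

$$\mathbb P(\sin\alpha^*\ge z)=\mathbb P(T\chi_r\le y\chi_{n-r})\le\Psi(\delta)+2e^{-t^2/2}\le(1+1/L)\Psi(\delta).$$

On the event in (19), $1+\cot^2\alpha\le(1+O(1/L))(1+y^2)$. This proves (15).

Integrating (15) against $pz^{p-1}dz$ gives $\mathbb E\sin^p\alpha\ge(1-\varepsilon)^{p+1}e_k^*(p)^p$. A supremum over $\mathcal A$ is at least an average, so (16) follows from this and Proposition 4.2. □

### 4.3 Discussion

The two non-dominant blocks of (5) have different roles. The Chebyshev block occupies almost all of the space and fixes the constant through (18). The Wishart block prevents the algorithm from recognizing a bad start before time $j$. By then, too few products remain for a restart to help.

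Chebyshev iteration needs the interval $[0,x]$. The Lanczos method needs no spectral information, and loses at most a factor that depends on $x$. Indeed, every unit vector $u$ satisfies

$$(1-x)\sin^2\alpha\le1-u^TAu\le\sin^2\alpha .$$

With $k$ products, the Lanczos method maximizes $u^TAu$ over a space containing the Chebyshev vector of degree $k-1$. Since $T\le\phi\,T_{k-1}(2/x-1)$, its error is at most $\phi(1-x)^{-1/2}e_k^*(p)$.

The bounds (16) remain true if $\mathcal A$ is restricted to positive definite matrices, as in [6]. To see this, apply the theorem with $x'<x$ and replace $A$ by $\omega I+(1-\omega)A$, where $\omega+(1-\omega)x'=x$. Then let $x'\to x$.

## 5 Asymptotic Behavior

In this section $r$, $p\in[1,\infty)$ and $x$ are fixed, and $n\to\infty$. We first obtain the counterpart of [6, Theorem 5.1] for the best possible algorithm.

**Theorem 5.1** *Suppose that $k+1<n^{1/60}$ and that $\theta=\sqrt{2n}\,\phi^{-k}\to0$. Then*

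$$e_k^{\rm opt}(p)\sim\begin{cases}
\theta\left(\dfrac{\Gamma((r-p)/2)}{\Gamma(r/2)}\right)^{1/p}&\text{for }p<r,\\[3mm]
\theta\left(\dfrac{2\ln(1/\theta)}{\Gamma(r/2)}\right)^{1/p}&\text{for }p=r,\\[3mm]
\theta^{r/p}\left(\dfrac{\Gamma((p-r)/2)}{\Gamma(p/2)}\right)^{1/p}&\text{for }p>r.
\end{cases}$$

*The same formulas hold for $e_k^*(p)$ without the upper restriction on $k$.*

*Proof.* Let $\tau_k=\sqrt n/T$. We have $e_k^*(p)^p=\mathbb E\,\Phi(\tau_k\chi_{n-r}/\sqrt n)^p$, and $\chi_{n-r}/\sqrt n\to1$ in $\mathcal L_p$. By (2),

$$e_k^*(p)=(1+o(1))\,\Phi(\tau_k)\qquad\text{uniformly in }k. \tag{23}$$

Now let $\tau\to0$ in (1). For $p<r$, the expectation tends to $\mathbb E\chi_r^{-p}=2^{-p/2}\Gamma((r-p)/2)/\Gamma(r/2)$. For $p=r$, splitting the integral at $1$ and $1/\tau$ shows that it equals $\ln(1/\tau)+O(1)$. For $p>r$, the integral tends to $\Gamma(r/2)\Gamma((p-r)/2)/(2\Gamma(p/2))$.

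Since $\tau_k/\sqrt2\sim\theta$, the formulas hold for $e_k^*(p)$. By (16) they hold for $e_k^{\rm opt}(p)$. □

**Corollary 5.2** *Fix $\epsilon_0<1$, and let $\exp(-n^{1/61})\le\epsilon\le\epsilon_0$. Let $k^*$ be the least $k$ with $e_k^*(p)\le\epsilon$. For large $n$, the least number of products with which an algorithm attains $\mathcal L_p$ error at most $\epsilon$ on all of $\mathcal A$ is $k^*$ or $k^*-1$.*

*Proof.* By Proposition 4.2, $k^*$ products suffice. The formulas for $e_k^*$ give $k^*=O(\ln(n/\epsilon))$, so Theorem 4.3 applies up to $k^*$.

Since $\Phi(\tau)\to1$ as $\tau\to\infty$, (23) shows that $\tau_{k^*}$ is bounded. Hence $\tau_{k^*-1}$ is bounded, $k^*\to\infty$, and eventually $\tau_{k^*-2}\ge\sqrt\phi\,\tau_{k^*-1}$.

The ratio $\Phi(\sqrt\phi\,\tau)/\Phi(\tau)$ is continuous and greater than $1$, and its limit at $0$ is greater than $1$. It is therefore bounded away from $1$ for bounded $\tau$. By (16) and (23), $e^{\rm opt}_{k^*-2}(p)>e^*_{k^*-1}(p)>\epsilon$ for large $n$. □

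If only the rate is wanted, $k$ may be much larger.

**Theorem 5.3** *If $k/\ln n\to\infty$ and $k/n\to0$, then*

$$e_k^{\rm opt}(p)^{1/k}\longrightarrow\phi^{-\min(1,\,r/p)} .$$

*Proof.* The upper bound follows from Proposition 4.2 and the formulas for $e_k^*(p)$.

For the lower bound, use (5) with $d=n-r$, no third block, and $t=(kn)^{1/4}$. Then $\eta\to0$. By (13), $\det F_k\le\phi^{2k}e^{o(k)}$ on $\mathcal E$. By (12), $\mathbb P_G(\mathcal E^c)$ decays faster than any exponential in $k$.

We need a substitute for Lemma 3.3. For $v\in\mathbb R^m$, we have $v^TF_j^{-1}v=\|z_j\|^2/d$, where $z_j$ is the unique vector of $\mathcal F_j$ with $\Lambda z_j=v$. By (6),

$$z_j=z_{j-1}-\langle z_{j-1},\hat v_j\rangle\,y_j/a_j .$$

Lemma 3.2 then gives

$$\mathbb E\bigl[\|z_j\|^2\mid\text{past}\bigr]=\|z_{j-1}\|^2-\Bigl(1-\frac{d-j}{N-j-1}\Bigr)\langle z_{j-1},\hat v_j\rangle^2\le\|z_{j-1}\|^2 .$$

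Thus $\mathbb E[F_j^{-1}\mid\text{past}]\preceq F_{j-1}^{-1}$. The vector $e_j$ is determined by the past, and $e_j^TF_{j-1}^{-1}e_j=1$. Also $\mathbb EF_0^{-1}=I$. Under every $\mathbb P_G$ we conclude that

$$\mathbb E\operatorname{tr}F_k^{-1}\le m,\qquad \mathbb E\operatorname{tr}(F_k^{-1}K_k)=m+\sum_{j=1}^k\mathbb E\,e_j^TF_k^{-1}e_j\le2m. \tag{24}$$

*The rate $\phi^{-1}$.* By (24) and Markov's inequality, for large $m$ the following hold together with $\mathcal E$ with probability at least $1/(2m)$:

$$\operatorname{tr}F_k^{-1}\le m+1,\qquad \operatorname{tr}(F_k^{-1}K_k)\le m^3,\qquad \|G\|_F^2\le m^3 .$$

Apply the arithmetic–geometric mean inequality to the $m-1$ largest eigenvalues of $F_k^{-1}$. It gives

$$\|F_k\|\le\Bigl(\frac{m+1}{m-1}\Bigr)^{m-1}\det F_k\le e^2\det F_k .$$

Since $\|K_k\|\le m^3\|F_k\|$, (8) yields $\cot\alpha\le\phi^ke^{o(k)}$. Hence $e_k^{\rm opt}(p)\ge\phi^{-k}e^{-o(k)}$.

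*The rate $\phi^{-r/p}$.* Let $\hat F=\hat K_k-\hat R_k$. By (24), with $\mathbb P_0$-probability at least $1/3$ the observation $\mathcal O_k$ satisfies

$$\hat F\succ0,\qquad\det\hat F\le\phi^{2k}e^{o(k)},\qquad \operatorname{tr}(\hat F^{-1}\hat K_k)\le4m .$$

For such an observation let $\mathcal G=\{G:\operatorname{tr}(G\hat K_kG^T)\le8rm\}$. For $G\in\mathcal G$, Lemma 3.4, the inequality $N-k\ge d$, and the concavity of $\ln\det$ give

$$e^{-\|G\|_F^2/2}\ell_G\ge\left(\frac{\det(I-G\hat K_kG^T/d)}{\det(I-G\hat R_kG^T/d)}\right)^{d/2}\ge\exp\left(-\frac{\operatorname{tr}(G\hat FG^T)}{2(1-8rm/d)}\right).$$

The last expression is at least $\exp(-\frac12\operatorname{tr}(G\hat FG^T)-o(k))$, because $m^2/d=o(k)$.

A matrix with $r$ independent $N(0,\hat F^{-1})$ rows lies in $\mathcal G$ with probability at least $1/2$, by Markov's inequality. Therefore

$$\int_{\mathcal G}\ell_G\,\mu(dG)\ge\tfrac12(\det\hat F)^{-r/2}e^{-o(k)}\ge\phi^{-kr}e^{-o(k)} .$$

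When $G\in\mathcal G$, (8) and (14) give $\cot^2\alpha\le16rm/d\le1$. Apply Fubini's theorem as in Step 5, and subtract $\mathbb P(\mathcal E^c)$. We obtain

$$\mathbb P\bigl(\mathcal E\text{ and }\sin\alpha\ge1/\sqrt2\bigr)\ge\phi^{-kr}e^{-o(k)}.$$

Hence $e_k^{\rm opt}(p)\ge\phi^{-kr/p}e^{-o(k)}$. All $o(k)$ terms are uniform over algorithms, and the two lower bounds prove the theorem. □

## 6 Conclusions

For matrices with largest eigenvalue $1$ and remaining spectrum in a known interval $[0,x]$, the three regimes found in [6] persist for the best randomized algorithm in high dimension. When $k+1$, $r$ and $4/x$ are less than $n^{1/60}$, blocks, restarts and other forms of adaptivity improve the worst case $\mathcal L_p$ error of Chebyshev iteration by at most a factor $1+O(n^{-1/60})$. For fixed $r,p,x$, they do not improve its rate anywhere in the range $\ln n\ll k\ll n$.

The exponent $1/60$ has not been optimized, and it makes Theorem 4.3 a statement about very large $n$. Some restriction on $k$ is necessary, since $n$ products determine the matrix. We have not determined the largest range of $k$ in which the constant is exact, nor the exact constant when the spectral interval is unknown.
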